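# HOW MUCH INDEPENDENCE IS NEEDED FOR THE BIAS EXPANSION OF GENERALIZED BERNSTEIN POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $F$ be a continuous distribution function, $Q$ its quantile function, and $a,b$ the endpoints of its support. Random variables $x_1,\dots,x_n$ with the common distribution $F$ form a *$k$-wise independent sample* if any $k$ of them are independent. We write $x_{(i)}$ for the order statistics and put $x_{(0)}=a$, $x_{(n+1)}=b$.

To estimate $\Psi(t)=\Phi(Q(t))$, Lee, Shevlyakov and Vilchevsky [1] use four Bernstein-type polynomials, which can be written together as

$$\mathcal B_n(\Phi,t)=\sum_{i=0}^{d}\Phi(x_{(i+\alpha)})\binom di t^i(1-t)^{d-i},\qquad d=n+1-\alpha-\beta. \tag{1}$$

Here $\alpha=0$ if the value $\Phi(a)=\Psi(0)$ is used and $\alpha=1$ otherwise; $\beta$ plays the same role for $\Phi(b)=\Psi(1)$. For the case $\Phi(u)=u$ see also [2, 3]. Theorems 1–4 of [1] state that, if the sample is independent and $\Psi$ has a bounded fourth derivative, then

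$$E\,\mathcal B_n(\Phi,t)=\Psi(t)+\frac{\alpha(1-t)-\beta t}{n+1}\Psi'(t)+\frac{t(1-t)}{n+2}\Psi''(t)+o\Big(\frac1n\Big). \tag{2}$$

The correction terms in (2) come from a mean and a variance, so one might expect independence of some fixed order to be enough. We show that it is not, and find exactly how far the assumption can be relaxed. If $t\in(0,1)$ is fixed and $\Psi'(t)\ne0$, then (2) holds for all triangular arrays of $k_n$-wise independent samples if and only if

$$\frac{k_n3^{k_n}}{\sqrt n}\to\infty,\quad\text{that is,}\quad k_n-\tfrac12\log_3n+\log_3\ln n\to+\infty. \tag{3}$$

We also find how much is gained by replacing the binomial weights in (1) with arbitrary nonrandom nonnegative weights of sum one. The critical order then drops to $(1+o(1))\ln n/(2\ln\ln n)$, and no further.

Expectations of $L$-statistics under arbitrary dependence are treated by Rychlik [4]. Kemperman [5] and Papadatos [6] bound moments of single order statistics of $k$-wise independent samples. The effect of $k$-wise independence on a single threshold function is studied in [7, 8], and its effect on the indices of the smallest observations in [9]. We know of no earlier sharp result on the bias of (1) under limited independence. The estimator depends on counts at a continuum of levels, and the cancellation between these levels has to be taken into account.

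Several ideas below are borrowed. Polynomial majorants, and dually perturbations that preserve low moments, are the standard tools for limited independence [7]. The Taylor expansion of a very smooth function in the proof of Theorem 2(b) follows Kane, Nelson and Woodruff [10]. The scale $n^{-3/4}$ is that of the Bahadur–Kiefer remainder [11, 12].

Let $\varphi$ be the standard normal density. Besides the Chernoff–Hoeffding inequalities, we use the following known facts.

(F1) Let $Y$ be binomial with parameters $d\to\infty$ and $p$, where $p$ stays in a compact subset of $(0,1)$, and let $v^2=dp(1-p)$. Then $P(Y=j)=(1+o(1))v^{-1}\varphi((j-dp)/v)$ uniformly for $|j-dp|\le d^{3/5}$ [13, Ch. VII]. Uniformly in all integers $j$ [14, Ch. VII],
$$P(Y\le j)=\int_{-\infty}^x\varphi+\frac{(1-2p)(1-x^2)\varphi(x)}{6v}+O\Big(\frac1d\Big),\qquad x=\frac{j+\frac12-dp}{v}.$$

(F2) The Hermite polynomials $H_j=(-1)^je^{z^2}(e^{-z^2})^{(j)}$ satisfy $H_j'=2jH_{j-1}$ and $2zH_j=H_{j+1}+2jH_{j-1}$. The function $y=H_je^{-z^2/2}$ satisfies $y''=(z^2-2j-1)y$. The polynomials $p_j$ orthonormal with weight $\varphi$ satisfy $p_j'=\sqrt j\,p_{j-1}$, $(p_j\varphi)'=-\sqrt{j+1}\,p_{j+1}\varphi$ and $|p_j(z)|\le(|z|+\sqrt j)^j$; see [15].

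(F3) By the generating function of the Laguerre polynomials and Mehler's formula [15], for $|x|<1$,
$$\sum_{m\ge0}\frac{H_{2m}(z)}{4^mm!}x^m=\frac{e^{xz^2/(1+x)}}{\sqrt{1+x}}=\sqrt{1-x}\sum_{j\ge0}p_j(z)^2x^j.$$

(F4) Let $V_0,\dots,V_M$ be the spacings formed by $M$ independent uniform points in an interval of length $\ell$, and let $\xi=\mathrm{const}+\sum b_lV_l$. Then
$$\operatorname{Var}\xi=\frac{\ell^2}{(M+1)(M+2)}\min_y\sum_{l=0}^M(b_l-y)^2,\qquad E|\xi|\ge\tfrac14\sqrt{\operatorname{Var}\xi}.$$
The inequality holds because $\xi$ has a log-concave law, and a log-concave density of unit variance does not exceed 1 [16, Lemma 5.5].

## 2. The Bernstein-type polynomials for $k$-wise independent samples

Fix $t\in(0,1)$. Passing to $U_i=F(x_i)$, we may assume that the observations are uniform on $[0,1]$, with $U_{(0)}=0$ and $U_{(n+1)}=1$. Consider the statistics

$$T(\Psi)=\sum_{i=0}^{n+1}w_i\Psi(U_{(i)}),\qquad w_i\ge0,\quad\sum w_i=1, \tag{4}$$

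with nonrandom weights depending on $n$ and $t$. They include (1).

The symbols $P_0,E_0$ refer to the independent sample, and $E$ to a $k$-wise independent one. Put
$$\Delta Y=EY-E_0Y,\qquad D_{n,k}(\Psi)=\sup|\Delta T(\Psi)|,$$
where the supremum is over all $k$-wise independent uniform samples of size $n$. Clearly $D_{n,k}$ does not increase with $k$. We say that $Y$ has *order* $k$ if it is a sum of bounded functions of at most $k$ observations each. In that case $\Delta Y=0$.

Below, $n$ is sufficiently large. Positive constants $c,C$ may depend on $t$, $\Psi$ and the sequence of weights, but not on $n$, $k$ or the joint law of the sample. We write $\mathrm{id}$ for the function $\Psi(u)=u$.

**Theorem 1.** *Let $0<t<1$, and let $\Psi$ have a bounded third derivative on $[0,1]$. Then for each of the four polynomials* (1), *all large $n$ and $6\le k\le n$,*

$$\frac{c\,|\Psi'(t)|}{n^{3/4}\sqrt{k\,3^k}}-\frac{C}{n^{5/4}}\le D_{n,k}(\Psi)\le\frac{C\,|\Psi'(t)|}{n^{3/4}\sqrt{k\,3^k}}+\frac{C}{n^{5/4}}. \tag{5}$$

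*The lower bound holds already for exchangeable samples $(U_1,\dots,U_n)$ whose joint density lies between $1/3$ and $5/3$.*

**Corollary.** *Let $0<t<1$, let $\Psi$ have a bounded fourth derivative, and let $2\le k_n\le n$. If $\Psi'(t)\ne0$, then* (2) *holds for every triangular array of $k_n$-wise independent samples from $F$ if and only if* (3) *holds. If $\Psi'(t)=0$, then $k_n=6$ is sufficient.*

Indeed, (2) holds for independent samples, so it holds for all such arrays exactly when $nD_{n,k_n}\to0$. Now apply (5), using $D_{n,k}\ge D_{n,6}$ for $k<6$.

The proof of Theorem 1 needs two lemmas. Put
$$\sigma^2=nt(1-t),\quad h=\sigma/n,\quad z_j=(j-nt)/\sigma,\quad\rho=n^{-1/4},\quad S=\rho/h\asymp n^{1/4},\quad L=\ln^2n.$$
Let $N(u)=\#\{i:U_i\le u\}$, and let $\bar w(j)=\sum_{i>j}w_i$ for all integers $j$. Since $U_{(i)}>u$ is equivalent to $N(u)<i$,

$$T(\Psi)=\Psi(0)+\int_0^1\Psi'(u)\,\bar w(N(u))\,du. \tag{6}$$

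For $s\in I=\{s:0\le t+hs\le1\}$ define
$$Z_s=\frac{N(t+hs)-n(t+hs)}{\sigma},\qquad Z=Z_0,\qquad W_s=\sqrt\sigma\,(Z_s-Z).$$
These statistics have order 1, and $|W_s|\le n$. For $k\ge6$ the binomial moments give $EZ_s^6\le C$ and $EW_s^6\le C(1+|s|)^3$.

**Lemma 1.** *Let $\kappa,\kappa_1$ be fixed Schwartz functions with $\int\kappa=1$, and put $g_n(z)=\int_z^\infty\kappa+\sigma^{-1}\kappa_1(z)$. Suppose that*

$$|\bar w(j)-g_n(z_j)|\le Cn^{-3/4}(1+|z_j|)^{-2},\qquad0\le j\le n. \tag{7}$$

*If $\Psi'''$ is bounded and $k\ge6$, then*

$$\Delta T(\Psi)=-\Psi'(t)\,h\Big[\frac{\Delta A_1}{\sqrt\sigma}+\frac{\Delta A_2}{2\sigma}\Big]+O(n^{-5/4}),\qquad A_l=\int_{-S}^S\kappa^{(l-1)}(s+Z)\,W_s^l\,ds, \tag{8}$$

*and $|\Delta A_l|\le C$. In particular, $\Delta T(\Psi)=\Psi'(t)\,\Delta T(\mathrm{id})+O(n^{-5/4})$.*

**Proof.** By (6),
$$T(\Psi)=\Psi(t)+h\int_I\Psi'(t+hs)\big[\bar w(N(t+hs))-\mathbf 1_{\{s<0\}}\big]\,ds.$$
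For $j=N(t+hs)$ we have $z_j=s+Z+\sigma^{-1/2}W_s$. Apply (7), Taylor's formula and the inequality $1+|s|\le(1+|z|)(1+|s+z|)$. This gives
$$\bar w(N(t+hs))=g_n(s+Z)-\frac{\kappa(s+Z)W_s}{\sqrt\sigma}-\frac{\kappa'(s+Z)W_s^2}{2\sigma}+r_s,$$
$$|r_s|\le Cn^{-3/4}(1+|Z|+|Z_s|)^3\Big[\frac1{(1+|s|)^2}+\frac{|W_s|+|W_s|^3}{(1+|s|)^3}\Big].$$
Hence $E|r_s|\le Cn^{-3/4}(1+|s|)^{-3/2}$, and $r_s$ contributes $O(n^{-5/4})$ to $ET$.

Next, Hölder's inequality gives, for $l=1,2$,
$$E|\kappa^{(l-1)}(s+Z)W_s^l|\le C(1+|s|)^{-4}E\{(1+|Z|)^4|W_s|^l\}\le C(1+|s|)^{-3}.$$
Thus $E|A_l|\le C$. In these two terms we may replace $\Psi'(t+hs)$ by $\Psi'(t)$ and $I$ by $[-S,S]$, at the cost $Ch\sigma^{-1/2}(h+S^{-2})=O(n^{-5/4})$.

Finally, $|g_n(s+z)-\mathbf 1_{\{s<0\}}|\le C(1+|z|)^4(1+|s|)^{-4}$, as one sees by considering $|s|\le2|z|$ and $|s|>2|z|$ separately. On the whole real line, $\Psi'(t+hs)\mathbf 1_I(s)$ differs from $\Psi'(t)+hs\Psi''(t)$ by at most $Ch^2s^2$. Up to $O(h^3)$ in the mean, the remaining term is therefore
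$$h\int_{-\infty}^\infty\big(\Psi'(t)+hs\Psi''(t)\big)\big[g_n(s+Z)-\mathbf 1_{\{s<0\}}\big]\,ds.$$
Differentiation in $Z$ and the substitution $v=s+Z$ show that this is a polynomial in $Z$ of degree at most two. It has order 2 and does not contribute to $\Delta T$. ∎

The weights of (1) satisfy (7) with $\kappa=\varphi$. To see this, apply (F1) with $x=z_j+\mathrm{const}/\sigma+O((1+|z_j|)/n)$. It gives $\bar w(j)-g_n(z_j)=O(1/n)$, where $\kappa_1$ is $\varphi$ times a fixed polynomial. By Hoeffding's inequality, the same difference is $O((1+|z_j|)^{-8})$. The geometric mean of these two bounds with exponents $3/4$ and $1/4$ is (7).

We shall condition on the observations in the window $J=(t-\rho,t+\rho]$. Let $M$ be their number, and let $\mathcal F$ be the $\sigma$-field generated by their indices and values. Put $G=\{|M-2n\rho|\le n^{2/5}\}$, so that $P_0(G^c)\le2\exp(-cn^{1/20})$.

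Under $P_0$ and given $\mathcal F$, the count $N_-=N(t-\rho)$ is binomial with parameters $n-M$ and $(t-\rho)/(1-2\rho)$. On $G$ its mean is $nt-n\rho+O(n^{2/5})$ and its variance is $\sigma^2(1+O(n^{-1/4}))$. By (F1),

$$P_0(N_-+r=j\mid\mathcal F)=(1+o(1))\,\varphi(z_j)/\sigma\quad\text{on }G, \tag{9}$$

uniformly in integers $r,j$ with $|r-n\rho|\le n^{2/5}$ and $|z_j|\le2L$.

The next lemma constructs the unfavorable samples. We perturb the conditional law of $N_-$ without changing its first $k$ moments, and let the observations in $J$ choose the sign of the perturbation. Put
$$\gamma_m=\frac{m!}{(2m)!},\qquad\widehat w(\omega)=\sum_jw_je^{\mathrm i\omega z_j},\qquad\tau^2=\sum_{|l|>n^{3/4}/4}\Big(\sum_{|j-nt|\ge|l|/2}w_j\Big)^2.$$

**Lemma 2.** *Let $2\le k\le\ln n$ and $m=\lfloor k/2\rfloor+1$. For any weights* (4) *there is an exchangeable $k$-wise independent uniform sample, with joint density between $1/3$ and $5/3$, such that*

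$$\Delta T(\mathrm{id})\ge\frac{c\,\gamma_m}{n^{3/4}}\Big(\int_0^{\ln n}|\widehat w(\omega)|^2\,\omega^{4m-2}e^{-\omega^2/2}\,d\omega\Big)^{1/2}-\frac{C\tau}n. \tag{10}$$

**Proof.** *The perturbation.* Let $y=H_{2m+1}e^{-z^2/2}$. We claim that $|y'|\le|y'(0)|$. By symmetry it suffices to take $z\ge0$. As in Sonin's classical argument, the function $y'^2+(4m+3-z^2)y^2$ has derivative $-2zy^2\le0$. Since $y(0)=0$, this proves the claim for $z^2\le4m+3$. For larger $z$ we have $(yy')'\ge0$ and $yy'\to0$. Hence $yy'\le0$ and $(y'^2)'=2(z^2-4m-3)yy'\le0$ there, and the claim follows.

Put $f(z)=e^{-z^2}-(e^{-z^2})''/(4m+2)$. By (F2),
$$y'e^{-z^2/2}=(2m+1)f^{(2m)},\qquad|y'(0)|=2(2m+1)/\gamma_m.$$
Therefore $\gamma_m|f^{(2m)}(z)|\le2e^{-z^2/2}$.

Let $f_j=f(z_j)\mathbf 1_{\{|z_j|\le L\}}$, let $\delta^2f_j=f_{j+1}-2f_j+f_{j-1}$, and define
$$\nu(j)=\tfrac1{16}\,\gamma_m\,\sigma^{2m-1}\,\delta^{2m}f_j.$$
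The function $\nu$ vanishes for $|z_j|>L+1$. Since $2m>k$, it is orthogonal to all polynomials of degree at most $k$.

Without the truncation at $L$, the number $\sigma^{2m}\delta^{2m}f_j$ would be a value of $f^{(2m)}$ at a point within $m/\sigma$ of $z_j$. The truncation changes it by at most $(2\sigma)^{2m}\sup_{|z|>L}|f|\le e^{-L^2+O(L)}$, which is $o(e^{-z_j^2/2})$ for $|z_j|\le L+1$. Consequently

$$|\nu(j)|\le\varphi(z_j)/(2\sigma),\qquad\sum_j|\nu(j)|\le1. \tag{11}$$

Further,
$$\widehat\nu(\omega):=\sum_j\nu(j)e^{\mathrm i\omega z_j}=\frac{(-1)^m\gamma_m}{16}\Big(2\sigma\sin\frac\omega{2\sigma}\Big)^{2m}\cdot\frac1\sigma\sum_jf_je^{\mathrm i\omega z_j}.$$
For $|\omega|\le\ln n$, Poisson's summation formula shows that the last factor equals
$$\sqrt\pi\Big(1+\frac{\omega^2}{4m+2}\Big)e^{-\omega^2/4}+O(e^{-L^2/2}).$$
Hence

$$|\widehat\nu(\omega)|\ge c\,\gamma_m\,\omega^{2m}e^{-\omega^2/4},\qquad|\omega|\le\ln n. \tag{12}$$

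*The sample.* Let $r=\lfloor n\rho\rfloor$ and $\Pi(j)=P_0(N_-+r=j\mid\mathcal F)$. For an $\mathcal F$-measurable $\chi$ with $|\chi|\le\mathbf 1_G$, consider the function
$$1+\chi\,\frac{\nu(N_-+r)}{\Pi(N_-+r)}$$
on $[0,1]^n$. By (9) and (11), it lies between $1/3$ and $5/3$. Integration against it gives, for bounded $Y$,

$$\Delta Y=E_0\Big\{\chi\sum_j\nu(j)\,E_0(Y\mid\mathcal F,\ N_-=j-r)\Big\}. \tag{13}$$

Given $\mathcal F$ and $N_-$, the indices of the observations to the left of $J$ form a uniformly distributed $N_-$-subset of the $n-M$ indices outside $J$. Given this subset, the outside observations are independent and uniform on their respective sides. The probability that $p$ prescribed indices go to the left and $p'$ others go to the right is
$$\frac{(N_-)_p\,(n-M-N_-)_{p'}}{(n-M)_{p+p'}},$$
where $(x)_p$ is the falling factorial. So if $Y$ depends on at most $k$ observations, the conditional expectation in (13) is a polynomial in $j$ of degree at most $k$, and $\Delta Y=0$. Our function is therefore the density of a $k$-wise independent uniform sample.

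*The bias.* Take $Y=T(\mathrm{id})$. The part of the integral (6) over $J$ equals $\sum_{l=0}^M\bar w(N_-+l)V_l$, where the $V_l$ are the spacings in $J$. The conditional expectation of the other part depends only on $M$ and $N_-$. Thus, on $G$, the sum in (13) is
$$\xi=\sum_{l=0}^MB_{l-r}V_l+(\text{a function of }M),\qquad B_l=\sum_j\nu(j)\,\bar w(j+l).$$
Choose $\chi=\mathbf 1_G\operatorname{sign}\xi$. Then the density is symmetric, and $\Delta T(\mathrm{id})=E_0\{\mathbf 1_G|\xi|\}$.

Let $B^*_l=B_l\mathbf 1_{\{|l|\le n^{3/4}/4\}}$. From $\sum\nu(j)=0$, the support of $\nu$ and (11), we get $\|B-B^*\|_2\le\tau$. On $G$, the support of $B^*$ lies in $\{-r,\dots,M-r\}$ and occupies at most half of this set. By the Cauchy–Schwarz and triangle inequalities,
$$\min_y\Big(\sum_{l=0}^M(B_{l-r}-y)^2\Big)^{1/2}\ge\frac{\|B^*\|_2}{\sqrt2}-\tau\ge\frac{\|B\|_2-3\tau}{\sqrt2}.$$
Applying (F4) conditionally on $M$, we obtain $\Delta T(\mathrm{id})\ge c\,(\|B\|_2-3\tau)/n$.

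The sequence $B$ has finite support, and $B_{l-1}-B_l=\sum_j\nu(j)w_{j+l}$, with $w_i=0$ outside $0\le i\le n+1$. Parseval's identity gives
$$\|B\|_2^2=\frac1{2\pi\sigma}\int_{-\pi\sigma}^{\pi\sigma}\frac{|\widehat w\,\widehat\nu|^2}{|1-e^{\mathrm i\omega/\sigma}|^2}\,d\omega\ge\frac\sigma{2\pi}\int_0^{\ln n}\frac{|\widehat w\,\widehat\nu|^2}{\omega^2}\,d\omega.$$
Together with (12), this proves (10). ∎

**Proof of Theorem 1.** For $k\ge\lfloor\ln n\rfloor$ we have $3^{-k/2}=O(n^{-1/2})$. By the monotonicity of $D_{n,k}$, it is enough to consider $6\le k\le\ln n$.

*The lower bound.* For fixed $\theta>0$ and $1\le m\le\ln n$,

$$\gamma_m^2\int_0^{\ln n}\omega^{4m-2}e^{-\theta\omega^2/2}\,d\omega\asymp\gamma_m^2\Big(\frac2\theta\Big)^{2m}\Gamma\Big(2m-\frac12\Big)\asymp\frac1{m\,\theta^{2m}}. \tag{14}$$

Here the range $\omega>\ln n$ is negligible by Markov's inequality, and the last relation is Stirling's formula.

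For the weights of (1), Hoeffding's inequality gives $\tau\le e^{-c\sqrt n}$. Also, uniformly for $|\omega|\le\ln n$,
$$|\widehat w(\omega)|^2=\Big(1-4t(1-t)\sin^2\frac\omega{2\sigma}\Big)^d=(1+o(1))\,e^{-\omega^2}.$$
Lemma 2 and (14) with $\theta=3$ give the lower bound for $\Psi=\mathrm{id}$. The last assertion of Lemma 1 extends it to every $\Psi$.

*The upper bound.* For $k=6,7$ it follows from Lemma 1. Let $k\ge8$, and now put $m=\lfloor k/2\rfloor-1\ge3$. By (8), it suffices to prove that

$$|\Delta A_1|\le Cm^{-1/2}3^{-m},\qquad|\Delta A_2|\le Cm^6\,3^{-m}. \tag{15}$$

First we construct a polynomial majorant. Write $\sqrt{1-x}=\sum c_jx^j$, so that $\sum|c_j|=2$, and put
$$q=\sum_{j=0}^m|c_{m-j}|\,(p_j^2+p_{j-1}^2),\qquad p_{-1}=0.$$
This nonnegative polynomial has degree $2m$. By (F3), $H_{2m}=4^mm!\sum_{j\le m} c_{m-j}p_j^2$. Together with (F2), this gives

$$|H_{2m}|\le4^mm!\,q,\qquad|H_{2m}'|\le4^mm!\sqrt m\,q,\qquad\int q\varphi\le4,\qquad\int|(q\varphi)'|\le C\sqrt m. \tag{16}$$

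We claim that every nonnegative $\mathcal F$-measurable $Y$ of order 2 satisfies

$$E\{q(Z)Y\}=E_0\{q(Z)Y\}\le5E_0Y+n^{-10}\sup Y. \tag{17}$$

The equality holds because $2m+2\le k$. For the inequality, let $G'=G\cap\{|N(t)-N_--n\rho|\le n^{2/5}\}\in\mathcal F$. On $G'$, relations (9) and (16) yield
$$E_0\{q(Z)\mathbf 1_{\{|Z|\le L\}}\mid\mathcal F\}\le\frac{1+o(1)}\sigma\sum_jq(z_j)\varphi(z_j)\le(1+o(1))\Big(4+\frac{C\sqrt m}\sigma\Big)\le5.$$
The complement of $G'\cap\{|Z|\le L\}$ has $P_0$-probability at most $e^{-cL^2}$. By (F2) and Hoeffding's inequality, $E_0q(Z)^2\le(Cm)^{Cm}\le e^{CL}$. The Cauchy–Schwarz inequality now gives (17).

Next we approximate $\varphi(s+z)$ by a polynomial in $z$. Let
$$\varepsilon(\omega,z)=e^{\mathrm i\omega z}-e^{-\omega^2/4}\sum_{j<2m}\frac{(\mathrm i\omega/2)^j}{j!}H_j(z).$$
Then $\varepsilon(0,z)=0$, and the recurrences in (F2) give
$$(\partial_\omega-\mathrm iz)\,\varepsilon=\frac{(-1)^m e^{-\omega^2/4}}{4^m(2m)!}\Big[2m\,\omega^{2m-1}H_{2m}(z)-\frac{\mathrm i}2\,\omega^{2m}H'_{2m}(z)\Big].$$
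Thus $\varepsilon(\omega,z)$ is the integral over $0\le v\le\omega$ of $e^{\mathrm i(\omega-v)z}$ times the right-hand side taken at $v$. Substitute this into
$$\varphi(s+z)=\frac1\pi\operatorname{Re}\int_0^\infty e^{-\omega^2/2+\mathrm i\omega s}e^{\mathrm i\omega z}\,d\omega$$
and put $\omega=v+\lambda$. We find that $\varphi(s+z)=\Lambda_s(z)+R_s(z)$, where $\Lambda_s$ is a polynomial of degree less than $2m$ with coefficients smooth in $s$, and

$$R_s(z)=\frac{(-1)^m}{\pi4^m(2m)!}\operatorname{Re}\int_0^\infty e^{\mathrm i\lambda z}\Big[2mH_{2m}(z)f_{2m-1,\lambda}(s)-\frac{\mathrm i}2H'_{2m}(z)f_{2m,\lambda}(s)\Big]d\lambda. \tag{18}$$

Here
$$f_{j,\lambda}(s)=\int_0^\infty e^{\mathrm i(v+\lambda)s}\psi_{j,\lambda}(v)\,dv,\qquad\psi_{j,\lambda}(v)=v^je^{-3v^2/4-v\lambda-\lambda^2/2}.$$

We need two estimates of these functions for $j\in\{2m-1,2m\}$. Let $\mu_j=(2j/(3e))^{j/2}$, the maximum of $v^je^{-3v^2/4}$. For fixed $p>0$ and $r>-1-5p$, Stirling's formula gives
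$$\int_0^\infty v^r\big(v^je^{-3v^2/4}\big)^p\,dv\le Cj^{r/2}\mu_j^p,\qquad j\ge5.$$
Put $\Theta_{j,\lambda}=\sup_s(1+|s|)^3(|f_{j,\lambda}(s)|+|f'_{j,\lambda}(s)|)$. Let $\tilde f_{j,\lambda}$ be the primitive of $f_{j,\lambda}$ obtained by dividing the integrand by $\mathrm i(v+\lambda)$; it vanishes at $\pm\infty$. Then

$$\int_0^\infty\Theta_{j,\lambda}\,d\lambda\le Cj^5\mu_j,\qquad\int_0^\infty\|\tilde f_{j,\lambda}\|_2\,d\lambda\le C\mu_j/j. \tag{19}$$

For the first estimate, integrate by parts three times in $v$ when $|s|\ge1$. There are no boundary terms. The derivatives of orders $0,\dots,3$ of $\psi_{j,\lambda}$ and of $(v+\lambda)\psi_{j,\lambda}$ are bounded by $Cj^3(v^{-1}+v+\lambda)^4\psi_{j,\lambda}$, whose integral over $v$ and $\lambda$ is at most $Cj^5\mu_j$.

For the second estimate, Plancherel's identity and $e^{-2v\lambda}\le C\min(1,(v\lambda)^{-4})$ give
$$\|\tilde f_{j,\lambda}\|_2^2\le2\pi\int_0^\infty v^{-2}\psi_{j,\lambda}^2\,dv\le C\mu_j^2\,j^{-1}\min\big(1,(j\lambda^2)^{-2}\big).$$
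It remains to integrate the square root over $\lambda$.

Now let $\xi_{j,\lambda}=\int_{-S}^Sf_{j,\lambda}(s)W_s\,ds$. This $\mathcal F$-measurable variable is the centered version of $\sigma^{-1/2}\sum_i\eta((U_i-t)/h)$, where
$$\eta(s)=\big[\tilde f_{j,\lambda}(S\operatorname{sign}s)-\tilde f_{j,\lambda}(s)\big]\mathbf 1_{\{|s|\le S\}}.$$
Since $nh=\sigma$, we have $E_0|\xi_{j,\lambda}|^2\le\|\eta\|_2^2$. Moreover, $|\tilde f_{j,\lambda}(\pm S)|\le S^{-2}\Theta_{j,\lambda}$ and $|\xi_{j,\lambda}|\le n\Theta_{j,\lambda}$. Apply the Cauchy–Schwarz inequality, and then (17) with $Y=1$ and with $Y=|\xi_{j,\lambda}|^2$. This gives
$$E\{q(Z)|\xi_{j,\lambda}|\}\le C\big(\|\tilde f_{j,\lambda}\|_2+S^{-3/2}\Theta_{j,\lambda}\big).$$
By Stirling's formula, $\gamma_m(m\mu_{2m-1}+\sqrt m\,\mu_{2m})\le C\sqrt m\,3^{-m}$. So (16), (18) and (19) yield
$$E\Big|\int_{-S}^SR_s(Z)W_s\,ds\Big|\le C\sqrt m\,3^{-m}\big(m^{-1}+S^{-3/2}m^5\big)\le Cm^{-1/2}3^{-m}.$$
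The same bound holds for $E_0$, and $\int_{-S}^S\Lambda_s(Z)W_s\,ds$ has order $2m\le k$. This proves the first inequality in (15).

For the second, write $\varphi'(s+z)=\partial_s\Lambda_s(z)+\partial_sR_s(z)$. The polynomial part contributes a statistic of order $2m+1\le k$. By (16), (18) and (19),
$$|\partial_sR_s(z)|\le Cm^6\,3^{-m}q(z)(1+|s|)^{-3},$$
while (17) gives $E\{q(Z)W_s^2\}\le C(1+|s|)$ for $|s|\le S$. Integration over $s$ proves (15), and with it the theorem. ∎

**Example 1.** Let $F$ be uniform on $[a,b]$, $\Phi(u)=u$ and $\alpha=\beta=0$. For independent samples, the polynomial (1) is exactly unbiased [1, Example 1]. By Theorem 1, its largest absolute bias over $k$-wise independent samples has the exact order $n^{-3/4}$ for every fixed $k\ge6$. For $k=\lfloor\theta\log_3n\rfloor$ with $0<\theta<1$, the exact order is
$$n^{-3/4-\theta/2}(\ln n)^{-1/2}.$$

We turn to the question of whether other weights can do with less independence.

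**Theorem 2.** *Let $0<t<1$.*

(a) *Suppose that a sequence of weights* (4) *gives bias $O(1/n)$ for independent samples and $\Psi(u)=(u-t)^2$. Then for all large $n$ and $2\le k\le n$,*
$$D_{n,k}(\mathrm{id})\ge n^{-3/4}(c/k)^{k/2}-Cn^{-9/8}.$$

(b) *For each choice of $\alpha,\beta$ there are weights* (4), *supported on $\alpha\le i\le n+1-\beta$, with the following property. For every $\Psi$ with a bounded third derivative, $E_0T(\Psi)$ has the expansion* (2), *and for all large $n$ and $6\le k\le n$,*
$$D_{n,k}(\Psi)\le n^{-3/4}(C/k)^{k/2}+Cn^{-5/4}.$$

*In particular, let $0<\epsilon<1/2$. If $k_n\le(\frac12-\epsilon)\ln n/\ln\ln n$, then no weights* (4) *give bias $O(1/n)$ for both $u$ and $(u-t)^2$ uniformly over $k_n$-wise independent samples. If $k_n\ge(\frac12+\epsilon)\ln n/\ln\ln n$, then the weights in* (b) *satisfy* (2) *uniformly over such samples.*

**Proof.** (a) Jensen's inequality gives $\sum w_i(i/(n+1)-t)^2=O(1/n)$, whence $\sum w_iz_i^2\le C$. It follows that $|\widehat w(\omega)|\ge1-C\omega^2\ge1/2$ on a fixed interval $[0,\omega_0]$. By Chebyshev's inequality,
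$$\tau^2\le C\sum_{|l|>n^{3/4}/4}n^2l^{-4}\le Cn^{-1/4}.$$
For $k\le\ln n$, the assertion follows from (10) and $\gamma_m\ge(2m)^{-m}$. For $k>\ln n$ the asserted lower bound is negative.

(b) Take an even Schwartz probability density $\kappa$ of unit variance whose Fourier transform has compact support. For instance, one may normalize and dilate the square of the Fourier transform of a nonzero, real, even, smooth function with compact support.

Let $\zeta$ have density $\kappa$ and be independent of the sample. Let $K$ be the integer in $[\alpha,n+1-\beta]$ nearest to $\alpha+dt+\sigma\zeta$, and put $w_i=P(K=i)$. For $\alpha\le j\le n-\beta$,
$$\bar w(j)=P\big(\sigma\zeta>j+\tfrac12-\alpha-dt\big).$$
For the remaining $j\in\{0,n\}$, the error of this formula decays faster than any power of $n$. By Taylor's formula, (7) holds with $\kappa_1$ a fixed multiple of $\kappa$.

For large $n$, the fractional part of $\sigma\zeta$ is uniform, because all its nontrivial Fourier coefficients vanish. Hence rounding to the nearest integer does not change the mean. Taking the negligible tails into account, we get
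$$EK=\alpha+dt+o(1),\qquad\operatorname{Var}K=\sigma^2+O(\sigma),\qquad E|K-nt|^3=O(n^{3/2}).$$
The moments of the beta distribution now give
$$E_0(U_{(K)}-t)=\frac{\alpha(1-t)-\beta t}{n+1}+o\Big(\frac1n\Big),\qquad E_0(U_{(K)}-t)^2=\frac{2t(1-t)}{n+2}+o\Big(\frac1n\Big),$$
and $E_0|U_{(K)}-t|^3=O(n^{-3/2})$. Since $E_0T(\Psi)=E_0\Psi(U_{(K)})$, the expansion (2) follows.

Three integrations by parts in the Fourier inversion formula give $|\kappa^{(j)}(x)|\le C^{j+1}(1+|x|)^{-3}$ for all $j\ge0$. In $A_l$, replace $\kappa^{(l-1)}(s+Z)$ by the terms of degree less than $k-6$ of its Taylor series in $Z$. The resulting statistic has order $k$. The error in the integrand is at most
$$\frac{C^k(1+|Z|)^{k-3}|W_s|^l}{(k-6)!\,(1+|s|)^3}\le\frac{C^k(1+Z^{2r})(1+W_s^2)}{(k-6)!\,(1+|s|)^3},$$
where $2r$ is the even one of the numbers $k-3$ and $k-2$.

The right-hand side also has order $k$, so its expectation may be computed under $P_0$. By the Cauchy–Schwarz and Hoeffding inequalities,
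$$E_0\{(1+Z^{2r})(1+W_s^2)\}\le(Ck)^{k/2}(1+|s|).$$
Thus $|\Delta A_l|\le(Ck)^{k/2}/(k-6)!\le(C/k)^{k/2}$, and Lemma 1 gives (b).

The last two assertions follow from the monotonicity of $D_{n,k}$. Indeed, if $k\sim\theta\ln n/\ln\ln n$, then both $(c/k)^{k/2}$ and $(C/k)^{k/2}$ equal $n^{-\theta/2+o(1)}$. ∎

**Example 2.** For the sample quantile $U_{(\lceil nt\rceil)}$ we have $|\widehat w|=1$ and $\tau=0$. Lemma 2 and (14) with $\theta=1$ give
$$D_{n,k}(\mathrm{id})\ge c\,n^{-3/4}k^{-1/2},\qquad2\le k\le\ln n.$$
At $k=\lfloor\ln n\rfloor$, dependence can therefore move the expectation of the sample quantile by $c\,n^{-3/4}(\ln n)^{-1/2}$. By Theorem 1, it moves the expectation of each polynomial (1) only by $O(n^{-5/4})$.

## 3. Final remarks

The origin of the base 3 can be read from (10). The largest admissible perturbation of the binomial count contributes $e^{-\omega^2/2}$, and the Bernstein weights contribute $|\widehat w(\omega)|^2\sim e^{-\omega^2}$. The threshold (3) thus reflects a special feature of (1): the weights are asymptotically Gaussian and have the same variance as the count that they smooth.

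The moment estimates $\int_0^1\mathcal B_n(\Phi,t)\,dt$ discussed in [1] behave quite differently. They are affine functions of $\sum\Phi(x_i)$, so their expectations do not depend on the joint law of the sample. The additional bias found here therefore integrates to zero over $t$.

Our results concern a fixed interior point $t$, and the unfavorable law depends on $n$ and $t$. We have not determined the best constants in (5). Theorem 2(a) is proved for nonrandom nonnegative weights only.
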